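# Calibrating the Penalties of Distributionally Robust Federated Averaging Is PPAD-Hard and Requires Exponential Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust federated averaging replaces each client's Wasserstein constraint by a penalty and minimizes the worst penalized client loss. The substitution is justified by the radius that each penalty induces at the trained model. With one client or fixed mixture weights, a convex program finds penalties that induce prescribed radii, and the constrained solution is recovered exactly. We show that both facts fail under mixture uncertainty. Let $p\in(1,2]$ be the Wasserstein order and $p^*=p/(p-1)$. For losses concave in the data, calibrated penalties yield a model that attains the constrained optimal value on balls shrunk by the factor $p^*$. No choice of penalties guarantees a smaller factor, even for two clients. Moreover, calibration within any factor below $p^*$ is PPAD-hard, already for a bi-affine loss and one sample per client. It also requires $2^{\Omega(n/\log n)}$ bits of communication among $n$ clients, on instances where the constrained and penalized problems need only polynomially many. For $p=2$, both lower bounds hold even if every radius may be exceeded by 99%.

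## 1 Introduction

A model trained across clients faces two errors in its training objective. Each client's distribution is known only through samples, and the proportions in which clients will appear at deployment are unknown. Wasserstein distributionally robust optimization (DRO) guards against the first error by placing a ball around each empirical distribution (Mohajerin Esfahani & Kuhn, 2018). Agnostic federated learning guards against the second by taking the worst mixture of clients (Mohri et al., 2019; Deng et al., 2020). Statistical guarantees are stated in terms of the radii of the balls, whereas gradient methods often replace each ball by a penalty. To use both, one must translate radii into penalties.

For a single source, this translation is well understood. A maximizer of a penalized problem also solves the constrained problem whose budget it happens to spend (Everett, 1963). Sinha et al. (2018) use this induced radius to certify adversarial training. By Wasserstein duality (Gao & Kleywegt, 2023), the penalty for a prescribed radius is a multiplier that can be optimized jointly with the model. The same duality applies to federated formulations with fixed mixture weights (Nguyen et al., 2022; Ibrahim et al., 2025).

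Recent work combines penalties with worst-case mixture weights (Konti et al., 2025; Liu et al., 2026a, 2026b). The closest to ours is Liu et al. (2026b). They prove out-of-sample guarantees for a constrained problem, MW-DRO, with client-dependent radii. They also prove convergence of an algorithm, BiDRO-FedAvg, for a penalized problem with client-dependent penalties. The two are linked by an induced-radius proposition that concerns one client and one fixed model at a time. It does not say how good the trained model is for MW-DRO, or whether the induced radii can be steered to prescribed values.

In this paper, we determine how far that link can be strengthened. Table 1 summarizes the outcome.

**Table 1.** Translating radii $\varepsilon$ into penalties.

| Setting | Radii on which the calibrated model attains the constrained optimal value | Cost of calibration |
|---|---|---|
| One client or fixed weights (standard duality) | $\varepsilon$ | Convex program |
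| Worst-case weights (Liu et al., 2026b) | Not addressed | Not addressed |
| Worst-case weights (this paper) | $\varepsilon/p^*$, sharp | PPAD-hard; $2^{\Omega(n/\log n)}$ bits |

Our contributions are the following.

1. We extend the induced-radius interpretation to the trained model at the cost of a factor $p^*$ in the radii. A two-client example shows that no choice of penalties does better.
2. We prove that calibration within any factor $K<p^*$ is PPAD-hard, and we give an unconditional exponential lower bound on its communication cost. The hard instances satisfy the convergence assumptions of BiDRO-FedAvg for all positive penalties.
3. We show that $p^*$ is also a structural threshold: disjoint branches of calibrated models exist for every $K<p^*$, and never for $K\ge p^*$. The complexity for $K\ge p^*$ remains open.

PPAD is the class for which computing a two-player Nash equilibrium is complete (Chen et al., 2009). PPAD-hardness is known for games among several distributionally robust players (Gangwani & Sinha, 2026), but here there is a single learner and every training problem is convex. Our reductions start from theorems of Deligkas et al. (2024) and Ganor et al. (2021). The new ingredient is a chain of clients that transmits information in one direction only.

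**Notations:** We write $[n]=\{1,\dots,n\}$, $\Delta_{n-1}$ for the probability simplex, $e_j$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. The norm $\|\cdot\|$ is Euclidean, and $W_p$ is the $p$-Wasserstein distance for this norm.

## 2 Problem statement

Client $i\in[n]$ holds samples $\widehat\xi_i^1,\dots,\widehat\xi_i^{N_i}$ in a compact convex set $\Xi\subset\mathbb R^m$, with empirical distribution $\widehat{\mathbb P}_i$. Models lie in a compact convex set $\mathcal X\subset\mathbb R^d$. We fix $p\in(1,2]$, so that the transport cost is strongly convex on $\Xi$, and put $p^*=p/(p-1)$.

**Assumption 1.** The loss $\ell(x,\xi)$ is twice continuously differentiable near $\mathcal X\times\Xi$. On $\mathcal X\times\Xi$ it is convex in $x$ and concave in $\xi$.

### 2.1 Constrained and penalized formulations

Let
$$G_i(x,s):=\max\{\mathbb E_{\mathbb Q}[\ell(x,\xi)]:W_p(\mathbb Q,\widehat{\mathbb P}_i)\le s\},$$
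where $\mathbb Q$ ranges over distributions on $\Xi$. The worst mixture is attained at a single client. For radii $\varepsilon\in(0,\infty)^n$, the constrained problem of Liu et al. (2026b) is therefore
$$J^{\mathtt{DRO}}(\varepsilon):=\min_{x\in\mathcal X}J(x;\varepsilon),\qquad J(x;\varepsilon):=\max_{i}G_i(x,\varepsilon_i).\tag{MW-DRO}$$

For penalties $\rho\in(0,\infty)^n$, BiDRO-FedAvg instead solves
$$V(\rho):=\min_{x\in\mathcal X}\Phi_\rho(x),\qquad \Phi_\rho(x):=\max_i F_i(x,\rho_i),\tag{1}$$
where
$$\begin{aligned}F_i(x,\rho_i)&:=\max_{\mathbb Q}\big\{\mathbb E_{\mathbb Q}[\ell(x,\xi)]-\rho_iW_p^p(\mathbb Q,\widehat{\mathbb P}_i)\big\}\\&=\frac1{N_i}\sum_{k}\max_{\xi\in\Xi}\big\{\ell(x,\xi)-\rho_i\|\xi-\widehat\xi_i^k\|^p\big\}.\end{aligned}\tag{2}$$
The second equality is derived in Section 4.1 of that paper.

Under Assumption 1 the inner problems are strongly concave. Their maximizers $\xi_i^{\star k}$ are unique and Lipschitz in $x$, so $F_i(\cdot,\rho_i)$ is smooth. Hence the convergence theorem for BiDRO-FedAvg applies to every $\rho$.

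Let $\mathbb P_i^\star$ be the empirical distribution of these maximizers. The *induced radius* is
$$r_i(x,\rho_i):=W_p(\mathbb P_i^\star,\widehat{\mathbb P}_i)=\Big(\frac1{N_i}\sum_k\|\xi_i^{\star k}-\widehat\xi_i^k\|^p\Big)^{1/p}.$$
The two expressions agree because a cheaper coupling would contradict (2). The function $F_i$ is jointly convex, and by Danskin's theorem
$$F_i=\mathbb E_{\mathbb P_i^\star}[\ell]-\rho_ir_i^p,\qquad \nabla_xF_i=\mathbb E_{\mathbb P_i^\star}[\nabla_x\ell],\qquad \partial_{\rho_i}F_i=-r_i^p.\tag{3}$$

### 2.2 Penalty calibration

**Definition 1.** For $K\ge1$ and $\eta\ge0$, a *$(K,\eta)$-calibration* is a pair $(\rho,x)\in(0,\infty)^n\times\mathcal X$ such that
$$\Phi_\rho(x)\le V(\rho)+\eta,\qquad \varepsilon_i\le r_i(x,\rho_i)\le K\varepsilon_i\quad\text{for all }i.$$
It is *exact* if $K=1$ and $\eta=0$.

We assume that small penalties can reach the target radii.

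**Assumption 2.** There is $\underline\rho>0$ with $r_i(x,\underline\rho)\ge\varepsilon_i$ for all $i\in[n]$ and $x\in\mathcal X$.

**Proposition 1 (Existence).** Under Assumptions 1 and 2, an exact calibration exists.

*Proof.* See Appendix A.1.

If the mixture weights $\alpha_i>0$ were fixed, one could minimize the convex function $\sum_i\alpha_i(F_i(x,\rho_i)+\rho_i\varepsilon_i^p)$ over $(x,\rho)$. By (3), this would calibrate the penalties and solve the constrained problem at once. For worst-case weights, we ask two questions.

1. **Robustness:** How much of the guarantee of (MW-DRO) can a solution of (1) retain?
2. **Efficiency:** Can a calibration be found with polynomial computation or communication?

## 3 Robustness of the penalized solution

We first compare the local penalized value with the worst-case loss at an arbitrary radius.

**Lemma 1 (Tangent Bound).** Let Assumption 1 hold and write $r_i=r_i(x,\rho_i)$. For every $s\ge0$,
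$$G_i(x,s)\le F_i(x,\rho_i)+p\rho_ir_i^{p-1}\,(s-r_i/p^*).$$

*Proof.* See Appendix A.2.

The penalized value thus covers a ball of radius $r_i/p^*$. Since (1) ranks clients by these values, the factor passes to the trained model.

**Theorem 1 (Sharp Global Interpretation of the Penalties).**

(i) Let Assumption 1 hold, and let $x$ minimize $\Phi_\rho$ with induced radii $r=(r_1,\dots,r_n)$. Then
$$J(x;r/p^*)\le V(\rho)\le J^{\mathtt{DRO}}(r).$$
In particular, every exact calibration satisfies $J(x;\varepsilon/p^*)\le J^{\mathtt{DRO}}(\varepsilon)$.

(ii) For every $\theta\in(1/p^*,1]$, there is a two-client instance satisfying Assumptions 1 and 2 in which
$$J(x;\theta\varepsilon)>J^{\mathtt{DRO}}(\varepsilon)$$
for every $\rho\in(0,\infty)^2$ and every minimizer $x$ of $\Phi_\rho$.

*Proof.* See Appendix A.3.

**Remark 1.** Suppose the deployment distribution $\mathbb P$ is a mixture of distributions from the balls of radii $\varepsilon_i/p^*$. Then every $(K,0)$-calibration satisfies
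$$\mathbb E_{\mathbb P}[\ell(x,\xi)]\le V(\rho)\le J^{\mathtt{DRO}}(K\varepsilon).$$
The lower limit in Definition 1 makes $V(\rho)$ a valid certificate, and the upper limit bounds its conservatism.

## 4 Lower bounds for calibration

### 4.1 Computation and communication

**Theorem 2 (PPAD-Hardness).** Fix rational $p\in(1,2]$ and $K\in(1,p^*)$. There is a constant $C$ such that computing a $(K,n^{-C})$-calibration is PPAD-hard. This holds for instances satisfying Assumptions 1 and 2 in which:

- $\mathcal X$ and $\Xi$ are boxes, and $\ell$ is affine in each argument;
- each client has one sample, and $\varepsilon=\mathbf 1$;
- all dimensions and numerical data are polynomially bounded in $n$.

*Proof.* See Appendix B.3.

The next bound needs no complexity assumption. The loss and the sets $\mathcal X,\Xi$ are public, the samples are private, and all parties have unlimited computing power.

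**Theorem 3 (Exponential Communication).** Fix $p\in(1,2]$ and $K\in(1,p^*)$. There are a constant $C$ and, for infinitely many $n$, a family of instances satisfying Assumptions 1 and 2, with $\varepsilon=\mathbf 1$ and $\ell$ linear in $\xi$, for which the following hold.

(i) Every randomized protocol in which the server outputs the model of a $(K,n^{-C})$-calibration with probability at least $2/3$ exchanges $2^{\Omega(n/\log n)}$ bits in the worst case.

(ii) Problem (MW-DRO), and problem (1) for any given $\rho$, can be solved to accuracy $\eta$ with $\operatorname{poly}(n,1/\eta)$ bits.

*Proof.* See Appendix B.4.

In Theorem 3, $d=n-1$ and $m=2^{O(n/\log n)}$. Large data are necessary for such a bound, since the clients could otherwise upload them. The theorem rules out every tuning loop that runs polynomially many rounds of BiDRO-FedAvg and adjusts the penalties from the reported radii. Since $p^*\to\infty$ as $p\downarrow1$, no constant calibration factor is achievable with polynomial communication for all admissible $p$.

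**Remark 2 (Role of the Offsets).** Wasserstein duality gives
$$J^{\mathtt{DRO}}(\varepsilon)=\inf_{x,\rho}\max_i\{F_i(x,\rho_i)+\rho_i\varepsilon_i^p\},$$
which is jointly convex. The offsets $\rho_i\varepsilon_i^p$ do not affect the model in a weighted sum. In a maximum they change which client is worst, like the group adjustments of Sagawa et al. (2020). Theorems 1–3 measure the cost of omitting them. A method aiming at prescribed radii should retain the offsets and optimize $\rho$ together with $x$.

### 4.2 A general-sum game behind calibration

Both lower bounds use the following instances. Let $\mathcal X\subseteq[0,5]^d$ be a box. Let $\varphi=(\varphi_1,\dots,\varphi_M)$ be a $C^2$ feature map whose first $d+1$ components are $1,x_1,\dots,x_d$. Let $\mathcal C$ be the closed convex cone of vectors $w$ for which $\langle w,\varphi(\cdot)\rangle$ is convex on $\mathcal X$. We require $\varphi(\mathcal X)\subseteq\mathcal C$.

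Client $i$ is specified by two objects:

- a convex *nominal loss* $a_i=\langle c_i,\varphi\rangle$ with $\|c_i\|_\infty\le2$;
- an *exposure* $g_i\in\{0,e_1,\dots,e_d\}$. If $g_i=e_j$, we say that the client is exposed to $x_j$.

Put $U=K+1$ and $\tilde g_i=(0,g_i,0,\dots,0)\in\mathbb R^M$. For $0<\sigma\le1/U$, define the support, the loss, and the single sample of client $i$ by
$$\begin{aligned}\Xi&=[-U,0]^d\times\{w\in\mathcal C:\|w\|_\infty\le(U+3)/\sigma\},\\ \ell(x,(u,w))&=\langle u,x\rangle+\sigma\langle w,\varphi(x)\rangle,\\ \widehat\xi_i&=\big(-Ug_i,\ (c_i+U\tilde g_i)/\sigma\big).\end{aligned}\tag{4}$$
Then $\ell(x,\widehat\xi_i)=a_i(x)$.

For small $\sigma$, a client with induced radius $r_i$ has approximately the penalized value and gradient
$$H_i(x):=a_i(x)+\frac{r_i}{p^*}\langle g_i,x\rangle\qquad\text{and}\qquad\nabla a_i(x)+r_ig_i.$$
The mixture weights respond to the radius $r_i/p^*$, while the model responds to the radius $r_i$. Once the radii are prescribed, the two no longer play a zero-sum game.

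**Definition 2.** A point $x\in\mathcal X$ is an *$\omega$-equilibrium* if there are $r\in[1,K]^n$ and $\alpha\in\Delta_{n-1}$ with the following properties.

- **(E1)** If $\alpha_i>0$, then $H_i(x)\ge H_l(x)-\omega$ for all $l$.
- **(E2)** Let $D:=\sum_i\alpha_i(\nabla a_i(x)+r_ig_i)$. Then $D_j\ge-\omega$ if $x_j$ is below its upper bound, and $D_j\le\omega$ if $x_j$ is above its lower bound.

**Lemma 2 (Calibrations Are Equilibria).** Suppose that, on $\mathcal X$, we have $\sum_l(|\varphi_l|+\|\nabla\varphi_l\|)\le B$ and every exposed coordinate is at least $1/B$. There is $c=c(p,K)>0$ such that the following holds whenever $\omega\in(0,1]$ and $\sigma\le c\,\omega/B^2$. Instance (4) satisfies Assumptions 1 and 2 with $\varepsilon=\mathbf 1$, and the model of every $(K,\sigma^2/2)$-calibration is within distance $\omega$ of an $\omega$-equilibrium.

*Proof.* See Appendix B.1.

### 4.3 One-way chains of clients

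We now encode a fixed-point problem in these equilibria. Let $T_0,\dots,T_N$ be convex $C^2$ functions on $[0,1]^N$ whose values and first partial derivatives are bounded in absolute value by $\Lambda\ge1$. Put $L_v=T_v-T_0$ and fix a tolerance $\mu\in(0,1)$.

Set $\kappa=K/p^*<1$ and $\gamma=1/(16N\Lambda)$. Let $q$ be the least integer with $4\kappa^q\le\gamma\mu$, and define
$$n=N(q+2)+1,\qquad\lambda=\frac1{4nK^q},\qquad\nu=\frac1{8K^q},\qquad\zeta=\frac{1}{2(p^*)^{q}},$$
$$\omega=\frac{\min\{\lambda\nu,\ \zeta,\ \gamma\mu/2,\ 1-\kappa\}}{q+2}.\tag{5}$$
For fixed $p$ and $K$, we have $q=\Theta(\log(2N\Lambda/\mu))$. Hence $1/\omega$ and $1/\zeta$ are polynomial in $N\Lambda/\mu$.

For each $v\in[N]$, the model has coordinates
$$z_{v,0}\in[1,2],\qquad z_{v,1},\dots,z_{v,q}\in[\zeta,3],\qquad s_v\in[0,5].$$
Write $y_v=z_{v,0}-1$. The clients are listed in Table 2.

**Table 2.** Client construction, for $v\in[N]$ and $j\in[q]$.

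| Client | Nominal loss | Exposed to |
|---|---|---|
| base | $a_0=\lambda\sum_v(s_v+\nu z_{v,q}-z_{v,0}/2)$ | none |
| $(v,j)$ | $a_0-z_{v,j}$ | $z_{v,j-1}$ |
| $(v,+)$ | $a_0+1-s_v+z_{v,q}+\gamma T_v(y)$ | none |
| $(v,-)$ | $a_0+1-s_v+\gamma T_0(y)$ | none |

Along a chain, the coordinates shrink by a factor $r_i/p^*\le\kappa$ per link. In the reverse direction, the mixture weights are multiplied by $r_i\ge1$ per link. The comparison between $(v,+)$ and $(v,-)$ therefore controls $y_v$, while almost nothing returns through the chain to disturb that comparison.

**Lemma 3 (Switching).** Every $\omega$-equilibrium of this construction satisfies, for all $v\in[N]$,
$$L_v(y)\ge\mu\ \Longrightarrow\ y_v=0,\qquad L_v(y)\le-\mu\ \Longrightarrow\ y_v=1.\tag{6}$$

*Proof.* See Appendix B.2.

### 4.4 The threshold $p^*$

The construction relies on states that remain distinct however the radii vary within the calibration window. The next result shows that such separation ends exactly at $K=p^*$.

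Suppose $\ell$ is strictly convex in $x$, so that (1) has a unique minimizer. A *$K$-branch* is a continuous map $r\mapsto\rho(r)$ on $\prod_i[\varepsilon_i,K\varepsilon_i]$ such that the minimizer of $\Phi_{\rho(r)}$ has induced radii $r$. These minimizers are the *models* of the branch.

**Proposition 2 (Threshold for Disjoint Branches).** Let Assumption 1 hold with $\ell$ strictly convex in $x$. If $K\ge p^*$, any two $K$-branches have a model in common. For every $K\in[1,p^*)$, some two-client instance has two $K$-branches with no model in common.

*Proof.* See Appendix C.

Proposition 2 does not provide an algorithm for $K\ge p^*$.

## 5 Conclusion

Under mixture uncertainty, the induced-radius interpretation extends to the trained model with a loss of exactly $p/(p-1)$ in the radii, for losses concave in the data. Steering the induced radii to within any smaller factor of their targets is PPAD-hard and requires exponential communication. Neither obstruction arises with fixed weights, and the convex formulation with dual offsets avoids both. Whether calibration becomes tractable at the factor $p/(p-1)$ is open.

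# Appendix

## A Proofs of the existence and robustness results

### A.1 Proof of Proposition 1

Comparing $\mathbb P_i^\star$ with $\widehat{\mathbb P}_i$ in (2) gives $\rho_ir_i^p\le\max\ell-\min\ell$. Hence some $\bar\rho>\underline\rho$ satisfies $r_i(x,\bar\rho)\le\varepsilon_i$ for all $i$ and $x$.

On $\mathcal X\times[\underline\rho,\bar\rho]^n$, consider the correspondence
$$(x,\rho)\mapsto\operatorname*{argmin}_{\mathcal X}\Phi_\rho\ \times\ \prod_i\operatorname*{argmin}_{t\in[\underline\rho,\bar\rho]}\{F_i(x,t)+t\varepsilon_i^p\}.$$
It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point.

By (3), the derivative of the $i$th scalar objective is $\varepsilon_i^p-r_i(x,t)^p$. It is nonpositive at $\underline\rho$ and nonnegative at $\bar\rho$, so it vanishes at every minimizer. The fixed point is therefore an exact calibration. ∎

### A.2 Proof of Lemma 1

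Put $\delta_k=\xi_i^{\star k}-\widehat\xi_i^k$, and read $\|\delta_k\|^{p-2}\delta_k$ as zero if $\delta_k=0$. Concavity of $\ell(x,\cdot)$ and first-order optimality of $\xi_i^{\star k}$ give, for all $\xi\in\Xi$,
$$\begin{aligned}\ell(x,\xi)-\ell(x,\xi_i^{\star k})&\le p\rho_i\|\delta_k\|^{p-2}\langle\delta_k,\xi-\xi_i^{\star k}\rangle\\&\le p\rho_i\big(\|\delta_k\|^{p-1}\|\xi-\widehat\xi_i^k\|-\|\delta_k\|^p\big).\end{aligned}$$

Let $W_p(\mathbb Q,\widehat{\mathbb P}_i)\le s$ and integrate against an optimal coupling. Hölder's inequality and (3) yield
$$\mathbb E_{\mathbb Q}[\ell(x,\xi)]\le F_i(x,\rho_i)+\rho_ir_i^p+p\rho_i(r_i^{p-1}s-r_i^p).$$
This is the stated bound, since $(p-1)/p=1/p^*$. ∎

### A.3 Proof of Theorem 1

*Part (i).* Lemma 1 gives $G_i(x,r_i/p^*)\le F_i(x,\rho_i)\le V(\rho)$, which is the first inequality.

By the minimax theorem, there is $\alpha\in\Delta_{n-1}$, supported on the clients attaining $\Phi_\rho(x)$, such that $x$ minimizes $\sum_i\alpha_iF_i(\cdot,\rho_i)$. Fix the distributions $\mathbb P_i^\star$ associated with $x$. By (3), the convex function $\sum_i\alpha_i\mathbb E_{\mathbb P_i^\star}[\ell(\cdot,\xi)]$ has the same gradient at $x$, so $x$ minimizes it too. For every $x'\in\mathcal X$, therefore,
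$$\begin{aligned}V(\rho)+\sum_i\alpha_i\rho_ir_i^p&=\sum_i\alpha_i\mathbb E_{\mathbb P_i^\star}[\ell(x,\xi)]\\&\le\sum_i\alpha_i\mathbb E_{\mathbb P_i^\star}[\ell(x',\xi)]\le\sum_i\alpha_iG_i(x',r_i).\end{aligned}\tag{A.1}$$
Thus $V(\rho)\le J(x';r)$. Minimizing over $x'$ gives the second inequality.

*Part (ii).* Choose $1<\beta<\min\{2,\theta p^*\}$ and $\sigma\in(0,1)$. Let $\varepsilon=\mathbf 1$ and
$$\mathcal X=\Big[\frac12,\frac1{\beta-1}\Big],\qquad\Xi=[-\beta,\sigma]\times[0,1/\sigma],\qquad\ell(x,\xi)=x\xi_1+\sigma\xi_2.$$
Client 1 holds $(\sigma,0)$ and client 2 holds $(-\beta,1/\sigma)$.

The loss increases in both data coordinates. The worst case therefore moves only $\xi_2$ for client 1 and only $\xi_1$ for client 2. Both can move farther than 1, with slopes bounded away from zero, so Assumption 2 holds. For $s\le1$,
$$G_1(x,s)=\sigma(x+s),\qquad G_2(x,s)=1-(\beta-s)x.$$
Taking $x=1/(\beta-1)$ gives $J^{\mathtt{DRO}}(\mathbf 1)\le\sigma\beta/(\beta-1)$.

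Now fix any $\rho$. The function $F_1$ is positive and has slope $\sigma$ in $x$. The function
$$F_2=1-\beta x+\max_{0\le t\le\beta+\sigma}\{tx-\rho_2t^p\}$$
has slope $r_2-\beta$.

Let $x$ minimize $\Phi_\rho$, and suppose $x>1/2$. Then $F_2\ge F_1$ and $r_2\le\beta$, since otherwise decreasing $x$ would reduce $\Phi_\rho$. The maximizer $t=r_2$ is thus interior, so $x=p\rho_2r_2^{p-1}$ and
$$0<F_2=1-\beta x+r_2x/p^*\le1-\beta x/p.$$
Hence $x<p/\beta$. This inequality also holds if $x=1/2$. Consequently,
$$J(x;\theta\mathbf 1)\ge1-(\beta-\theta)\frac p\beta=p\Big(\frac\theta\beta-\frac1{p^*}\Big)>0.$$
The right side is independent of $\rho$ and $\sigma$, and exceeds $\sigma\beta/(\beta-1)$ for small $\sigma$. ∎

## B Proofs of the lower bounds

### B.1 Proof of Lemma 2

Assumption 1 follows from the definition of $\mathcal C$. Define
$$b_i(x)=\big(\langle g_i,x\rangle^2+\sigma^2\|\varphi(x)\|^2\big)^{1/2},\qquad R_i(x)=\Big(\frac{b_i(x)}{p\rho_i}\Big)^{1/(p-1)}.$$

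*Step 1: the inner problem.* The unexposed coordinates of $u$ start at their upper bound. They remain there at the optimum because $x\ge0$. In the remaining coordinates, the unconstrained optimal displacement is
$$\frac{R_i(x)}{b_i(x)}\big(\langle g_i,x\rangle g_i,\ \sigma\varphi(x)\big),$$
which has length $R_i(x)$.

This displacement respects $u\ge-U\mathbf 1$. It also respects $w\in\mathcal C$, because $\varphi(x)\in\mathcal C$. The other constraints on these coordinates are inactive at distances less than $U$ from the sample. By strict concavity, if either $r_i(x,\rho_i)<U$ or $R_i(x)<U$, the constrained and unconstrained maximizers coincide. In that case,
$$r_i=R_i(x),\qquad F_i=a_i+\frac{r_i}{p^*}b_i,\qquad\nabla_xF_i=\nabla a_i+r_i\nabla b_i.\tag{B.1}$$
Since $b_i\ge\sigma$, Assumption 2 holds with $\underline\rho=\sigma/p$.

*Step 2: estimates.* We have
$$\nabla b_i=\frac{\langle g_i,x\rangle g_i+\sigma^2\sum_l\varphi_l\nabla\varphi_l}{b_i}.$$
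Moreover, $1\le\|\varphi\|\le B$, and $\langle g_i,x\rangle\ge1/B$ when $g_i\ne0$. It follows that
$$|b_i-\langle g_i,x\rangle|\le\sigma B,\qquad\|\nabla b_i-g_i\|\le2\sigma B^2,\qquad\|\nabla\log b_i\|\le2B.\tag{B.2}$$

*Step 3: approximate optimality.* Let $(\rho,x)$ be a $(K,\sigma^2/2)$-calibration with radii $r_i\in[1,K]$. Let $\bar x$ minimize $\Phi_\rho+\frac12\|\cdot-x\|^2$ over $\mathcal X$. Comparison with $x$ gives $\|\bar x-x\|\le\sigma$.

Below, implicit constants depend only on $p$ and $K$. By (B.2), $R_i(\bar x)=r_i+O(\sigma B)$, which is less than $U$ when $c$ is small. Thus (B.1) applies at $\bar x$, and
$$F_i(\bar x,\rho_i)=H_i(\bar x)+O(\sigma B),\qquad\nabla_xF_i(\bar x,\rho_i)=\nabla a_i(\bar x)+r_ig_i+O(\sigma B^2).$$

Optimality of $\bar x$ provides $\alpha\in\Delta_{n-1}$, supported on the clients attaining $\Phi_\rho(\bar x)$, with
$$\Big\langle\sum_i\alpha_i\nabla_xF_i(\bar x,\rho_i)+\bar x-x,\ x'-\bar x\Big\rangle\ge0\qquad\text{for all }x'\in\mathcal X.$$
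Hence (E1) and (E2) hold at $\bar x$ with error $O(\sigma B^2)$. For small $c$, this error and $\sigma$ are both at most $\omega$. ∎

### B.2 Proof of Lemma 3

Let $r$ and $\alpha$ be as in Definition 2. For each client, let $h$ denote its value $H$ minus that of the base client. Fix $v$ and omit it from the subscripts of $z,s,r,\alpha,h$. Then
$$h_j=\frac{r_j}{p^*}z_{j-1}-z_j,\qquad h_+=1-s+z_q+\gamma T_v,\qquad h_-=1-s+\gamma T_0.$$

The components of $D$ along $s$, $z_q$, $z_j$ and $z_0$ are
$$\begin{aligned}D_s&=\lambda-\alpha_+-\alpha_-,\\D_q&=\lambda\nu+\alpha_+-\alpha_q,\\D_j&=r_{j+1}\alpha_{j+1}-\alpha_j\qquad(1\le j<q),\\D_0&=-\lambda/2+r_1\alpha_1+E,\end{aligned}$$
where
$$E=\gamma\sum_{v'\in[N]}\big(\alpha_{v',+}\,\partial_vT_{v'}+\alpha_{v',-}\,\partial_vT_0\big).$$
All comparisons with $\omega$ below follow from (5).

*Step 1: the base client has positive weight.* We claim that $D_s\ge-\omega$ and $D_j\ge-\omega$ for $j\in[q]$. By (E2), only coordinates at their upper bounds need checking.

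- If $z_j=3$, then $h_j\le3\kappa-3<-\omega$. By (E1), $\alpha_j=0$, so $D_j\ge0$.
- If $s=5$, then $h_\pm\le-15/16$. By (E1), $\alpha_\pm=0$, so $D_s=\lambda$.

The claim gives $\alpha_++\alpha_-\le\lambda+\omega\le2\lambda$. By backward induction, it also gives
$$\alpha_j\le K^{q-1}(\alpha_++\lambda\nu+q\omega)\le2K^q\lambda.\tag{B.3}$$

These bounds hold for every $v$. Hence $|E|\le2\gamma N\Lambda\lambda=\lambda/8$, and the clients other than the base have total weight at most $2nK^q\lambda=1/2$. By (E1), every client therefore has $h\le\omega$, and every client of positive weight has $|h|\le\omega$.

*Step 2: the chain contracts.* From $h_j\le\omega$ and $r_j\ge1$, we obtain
$$z_j\ge(p^*)^{-j}-j\omega>\zeta.$$
From $h_-\le\omega$, we obtain $s>0$. Thus (E2) also gives $D_s\le\omega$ and $D_j\le\omega$ for $j\in[q]$. Backward induction yields
$$\alpha_j\ge\alpha_++\lambda\nu-q\omega>0.\tag{B.4}$$
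Consequently $h_j\ge-\omega$, so $z_j\le\kappa z_{j-1}+\omega$. It follows that
$$0<z_q\le2\kappa^q+q\omega\le\gamma\mu/2+q\omega.\tag{B.5}$$

*Step 3: the comparison determines $y_v$.* Note that $h_+-h_-=z_q+\gamma L_v(y)$.

If $L_v(y)\ge\mu$, then $h_+-h_->\omega$. Hence $\alpha_-=0$ and $\alpha_+\ge\lambda-\omega$. By (B.4), $r_1\alpha_1\ge\lambda$, so $D_0\ge3\lambda/8>\omega$. By (E2), $z_0=1$, that is, $y_v=0$.

If $L_v(y)\le-\mu$, then (B.5) gives $h_+-h_-<-\omega$, so $\alpha_+=0$. By the first inequality in (B.3), $r_1\alpha_1\le2K^q\lambda\nu=\lambda/4$. Hence $D_0\le-\lambda/8<-\omega$. By (E2), $z_0=2$, that is, $y_v=1$. ∎

### B.3 Proof of Theorem 2

We use the following theorem of Deligkas et al. (2024).

> A Pure-Circuit instance has nodes $[N]$, each the output of exactly one gate. The task is to label the nodes by $0$, $1$ or $\bot$, subject to two types of gates.
>
> - A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
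> - A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
>
> Finding such a labeling is PPAD-complete.

We encode the gates by thresholds, as is usual in reductions from this problem. For a NOR gate with inputs $u,u'$ and output $v$, put
$$L_v=y_u+y_{u'}-\tfrac12.$$
For a PURIFY gate with input $u$ and outputs $v,v'$, put
$$L_v=\tfrac13-y_u,\qquad L_{v'}=\tfrac23-y_u.$$

Apply Section 4.3 with $T_0=0$, $T_v=L_v$, $\Lambda=2$ and $\mu=1/10$. All nominal losses are affine, with coefficients bounded by 2. We may therefore take $\varphi=(1,x)$ in (4). Then $\mathcal C=\mathbb R^{d+1}$, the set $\Xi$ is a box, and $\ell$ is affine in each argument.

Lemma 2 applies with $B=\max\{1+6d,1/\zeta\}$ and a rational, inverse-polynomial $\sigma$. The instance is constructed in polynomial time. Choose $C$ with $n^{-C}\le\sigma^2/2$.

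Given a $(K,n^{-C})$-calibration, read $y$ from its model. By Lemmas 2 and 3, $y$ is within $\omega<0.01$ of a point $\bar y$ satisfying (6). Label $v$ by $0$ if $y_v\le0.1$, by $1$ if $y_v\ge0.9$, and by $\bot$ otherwise. We check the gates.

- If both inputs of a NOR gate are labeled $0$, then $L_v(\bar y)\le-0.28$. If one is labeled $1$, then $L_v(\bar y)\ge0.39$. In both cases, (6) gives the correct output.
- If the input of a PURIFY gate is labeled $0$, then $L_v(\bar y)$ and $L_{v'}(\bar y)$ exceed $0.2$. If it is labeled $1$, both are below $-0.2$. In either case, both outputs copy the input.
- For any input of a PURIFY gate, either $L_v(\bar y)\le-1/6$ or $L_{v'}(\bar y)\ge1/6$. Hence some output is in $\{0,1\}$.

The labeling solves the Pure-Circuit instance. ∎

### B.4 Proof of Theorem 3

We use Corollary 1.3 of Ganor et al. (2021), in the maximum norm.

> There are constants $\Lambda_0,\mu_0>0$ with the following property. For even $N$, Alice and Bob hold maps $f_A,f_B:[0,1]^N\to[0,1]^{N/2}$ that are $\Lambda_0$-Lipschitz for $\|\cdot\|_\infty$. Put $f=(f_A,f_B)$. Finding $y$ with $\|f(y)-y\|_\infty\le\mu_0$ has randomized communication complexity $2^{\Omega(N)}$.

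Fix a constant $\mu\in(0,1)$ with $(2+2\Lambda_0)\mu\le\mu_0$.

*Step 1: public features.* We use the standard device of diagonally shifted grids. For $t=0,\dots,N$, take the grid $\mu(\mathbb Z^N+\frac t{N+1}\mathbf 1)$. Let $\mathcal S$ consist of the open cells of these grids that meet $[0,1]^N$. Then $|\mathcal S|=2^{O(N)}$.

Choose a smooth $\chi:\mathbb R\to[0,1]$, supported inside $(0,1)$ and equal to 1 on $[\frac1{3(N+1)},1-\frac1{3(N+1)}]$, with $|\chi'|=O(N)$ and $|\chi''|=O(N^2)$. For a cell $S=o+(0,\mu)^N$, put
$$\psi_S(y)=\prod_j\chi\big((y_j-o_j)/\mu\big).$$

Each $y$ lies in at most $N+1$ cells. Each coordinate of $y$ is within $\mu/(3(N+1))$ of a grid value for at most one of the $N+1$ grids. Some grid thus has no such coordinate, and $\psi_S(y)=1$ for one of its cells.

The functions $\pi_S=\psi_S/\sum_{S'}\psi_{S'}$ therefore form a smooth partition of unity on the cube. The denominator is at least 1, and at most $N+1$ terms contribute at any point. Hence there is $A=\operatorname{poly}(N)$, with $A\ge1$, such that
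$$\sum_S\big(\pi_S+\|\nabla\pi_S\|+\|\nabla^2\pi_S\|_{\mathrm{op}}\big)\le A.\tag{B.6}$$

*Step 2: the instance.* Fix points $y_S\in S\cap[0,1]^N$ and let $\tilde f_v=\sum_Sf_v(y_S)\pi_S$. Then $0\le\tilde f_v\le1$ and $|\tilde f_v-f_v|\le\Lambda_0\mu$. Define
$$T_0=A(1+\|y\|^2),\qquad T_v=T_0+y_v-\tilde f_v.$$
By (B.6), these functions are convex and admit a public bound $\Lambda=\operatorname{poly}(N)$. Section 4.3 then gives $n=\Theta(N\log N)$ clients.

In (4), use the features
$$\varphi=\big(1,\ x,\ T_0(y),\ (\pi_S(y))_{S\in\mathcal S}\big).$$
By (B.6), a vector belongs to $\mathcal C$ whenever its $T_0$-coordinate is at least the absolute value of each $\pi_S$-coordinate. This holds for $\varphi(x)$ and for every client's coefficient vector $c_i$. Also, $\|c_i\|_\infty\le2$.

Lemma 2 therefore applies with $B$ and $1/\sigma$ polynomial in $N$. Choose $C$ with $n^{-C}\le\sigma^2/2$. The sets $\mathcal X,\Xi$ and the loss do not depend on $f$. The sample of client $(v,+)$ depends only on $f_v$, and all other samples are public.

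*Step 3: the lower bound.* Read $y$ from the model of a calibration. By Lemmas 2 and 3, it is within $\omega\le\mu$ of a point $\bar y$ satisfying (6) with $L_v(\bar y)=\bar y_v-\tilde f_v(\bar y)$.

If $L_v(\bar y)\ge\mu$, then $\bar y_v=0$, which gives $L_v(\bar y)\le0$, a contradiction. The case $L_v(\bar y)\le-\mu$ is excluded in the same way. Hence
$$\|f(y)-y\|_\infty\le\mu+\Lambda_0\mu+(1+\Lambda_0)\mu\le\mu_0.$$

Bob can simulate the clients $(v,+)$ with $v>N/2$, while Alice simulates the server and all other clients. A calibration protocol thus solves their problem, and must exchange $2^{\Omega(N)}=2^{\Omega(n/\log n)}$ bits. This proves (i).

*Step 4: the upper bound.* On $\mathcal X\times\Xi$, both $|\ell|$ and $\|\nabla_x\ell\|$ are at most $5Ud+(U+3)B=\operatorname{poly}(n)$. The functions $G_i(\cdot,1)$ and $F_i(\cdot,\rho_i)$ are therefore convex, with polynomially bounded values and Lipschitz constants.

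The server applies the projected subgradient method to their maximum. This takes $\operatorname{poly}(n,1/\eta)$ iterations. In each, it sends the model and receives a value and a subgradient from every client, with each number rounded to $O(\log(n/\eta))$ bits. This proves (ii). ∎

## C Proof of Proposition 2

*The case $K\ge p^*$.* Let $x\ne x'$ minimize $\Phi_\rho$ and $\Phi_{\rho'}$, with induced radii $r$ and $r'$. Suppose that
$$\text{for every }i,\qquad\rho_i'\le\rho_i\quad\text{or}\quad r_i'\ge p^*r_i.\tag{C.1}$$
Then $G_i(x',r_i)\le F_i(x',\rho_i')+\rho_ir_i^p$. This follows from (2) in the first case and from Lemma 1 in the second. Strict convexity makes the first inequality of (A.1) strict. Hence $V(\rho)<V(\rho')$.

Now take two branches $\rho(\cdot)$ and $\rho'(\cdot)$. For $t\in[0,1]^n$, put $r_i=\varepsilon_i(p^*)^{1-t_i}$ and $r_i'=\varepsilon_i(p^*)^{t_i}$. By Brouwer's theorem, the map
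$$t\mapsto\operatorname{Proj}_{[0,1]^n}\big(t+\rho'(r')-\rho(r)\big)$$
has a fixed point.

At this point, $\rho_i'>\rho_i$ implies $t_i=1$, so $r_i'=p^*r_i$. Likewise, $\rho_i>\rho_i'$ implies $r_i=p^*r_i'$. Thus (C.1) holds in both directions. Distinct models would give $V(\rho)<V(\rho')<V(\rho)$, so the two models coincide.

*The case $K<p^*$.* Choose $\beta\in(K/p^*,1)$ and put $t=(\beta-K/p^*)/4$. Use (4) with $\mathcal X=[t,1]$, $\varphi=(1,x)$, $\varepsilon=\mathbf 1$ and
$$a_1=-\beta x,\quad g_1=1,\qquad a_2=-t(2+x),\quad g_2=0.$$
Add $\sigma x^2$ to the loss. This makes it strictly convex in $x$ without changing the inner maximizers.

For $x\in\{t,1\}$ and $r\in[1,K]^2$, set $\rho_i=b_i(x)/(pr_i^{p-1})$. By (B.1), the induced radii at $x$ are $r$.

- At $x=t$, we have $H_1>-t$ and $H_2<-2t$. The corresponding gradient of client 1 is $r_1-\beta\ge1-\beta>0$.
- At $x=1$, we have $H_1\le-4t$ and $H_2=-3t$. The corresponding gradient of client 2 is $-t<0$.

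By (B.1) and (B.2), the actual values and gradients differ from these by $O(\sigma)$, uniformly in $r$. For small $\sigma$, each endpoint thus has a single worst client, whose objective increases into the interval. Each endpoint therefore minimizes its own $\Phi_\rho$. This gives two $K$-branches whose only models are $t$ and $1$, respectively. ∎

## References

Chen, X., Deng, X., & Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM, 56*(3).

Deligkas, A., Fearnley, J., Hollender, A., & Melissourgos, T. (2024). Pure-Circuit: Tight inapproximability for PPAD. *Journal of the ACM, 71*(5).

Deng, Y., Kamani, M. M., & Mahdavi, M. (2020). Distributionally robust federated averaging. *NeurIPS*.

Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research, 11*(3).

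Gangwani, B., & Sinha, A. (2026). Data-driven games with coherent risk measures. arXiv:2605.19302.

Ganor, A., Karthik C. S., & Pálvölgyi, D. (2021). On communication complexity of fixed point computation. *ACM Transactions on Economics and Computation, 9*(4). arXiv:1909.10958.

Gao, R., & Kleywegt, A. (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research, 48*(2).

Ibrahim, M., Rozas, H., Gebraeel, N., & Xie, W. (2025). FDR-SVM: A federated distributionally robust support vector machine via a mixture of Wasserstein balls ambiguity set. *UAI*. arXiv:2410.03877.

Konti, X., Shen, Y., Wang, Z., Johansson, K. H., Pencina, M. J., Economou-Zavlanos, N. J., & Zavlanos, M. M. (2025). Group distributionally robust machine learning under group level distributional uncertainty. arXiv:2509.08942.

Liu, Y., Li, Z., You, P., & Cherukuri, A. (2026a). Distributionally robust federated learning with multi-source data. arXiv:2609.20501.

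Liu, Y., Li, Z., You, P., & Cherukuri, A. (2026b). Communication-efficient distributionally robust federated averaging with multi-source data. arXiv:2611.20060.

Mohajerin Esfahani, P., & Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming, 171*.

Mohri, M., Sivek, G., & Suresh, A. T. (2019). Agnostic federated learning. *ICML*.

Nguyen, T.-A., Nguyen, T. D., Le, L. T., Dinh, C. T., & Tran, N. H. (2022). On the generalization of Wasserstein robust federated learning. arXiv:2206.01432.

Sagawa, S., Koh, P. W., Hashimoto, T. B., & Liang, P. (2020). Distributionally robust neural networks for group shifts. *ICLR*.

Sinha, A., Namkoong, H., & Duchi, J. (2018). Certifying some distributional robustness with principled adversarial training. *ICLR*.
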